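# What the Lagrangian bound misses in traffic coordination: an overtaking bound for guidepath networks without large dead ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian relaxation gives a lower bound $\theta^*$ on the time needed to route agents through a network of single-occupancy zones. We ask what this bound fails to see, and define a second, polynomially computable bound $\omega$ that compares the overtakings required on single-lane stretches with the available sidetrack space. Suppose that degrees are bounded, no zone cuts off more than a bounded part of the network, every zone is near a vacancy at the start and at the end, and agents may step off their destinations. We prove that the optimal makespan $w^*$ of every such instance, on a sufficiently large network, is within a factor $O(\log^2 w^*)$ of $\max(\theta^*,\omega)$. Either bound alone can be off by a polynomial factor, and one logarithm is necessary. Under the same assumptions, the proof gives an $O(\log^2 w^*)$-approximation for minimum-makespan multi-agent path finding.

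## 1 Introduction

A set of agents shares a network of zones. Each zone holds one agent, agents cannot pass through one another, and all of them must reach their destinations as early as possible. Daugherty, Reveliotis and Mohler [4] study this problem for automated guided vehicles and for ions in a quantum computer. They price the constraints that couple the agents and propose an ascent algorithm for the resulting lower bound $\theta^*$. In their benchmark, three qubits must reverse their order with the help of two sidetracks. The bound is about 11.92, while the optimum is 16.

What does the relaxation leave out? The benchmark suggests one omission: fractional agents can pass each other in a corridor, whereas real agents need a sidetrack. There are other candidates. Parked agents obstruct traffic, zones have no buffers, and opposing streams can deadlock. We show that, for a broad class of instances, everything other than overtaking costs only a squared logarithm.

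More precisely, we define an overtaking bound $\omega$ and prove that the optimal makespan $w^*$ satisfies

$$\max(\theta^*,\omega)\le w^*=O(\Lambda\log^2\Lambda),\qquad \Lambda=\theta^*+\omega+\beta+1 .$$

Here $\beta$ measures the largest part of the network that one zone cuts off, and it must be at most a small fixed fraction of the network. We also assume bounded degrees and a vacancy near every zone in the initial and final placements, and we let agents step off their destinations. Corridors may be arbitrarily long, and sidetracks may be arbitrarily scarce or unevenly placed.

The proof is constructive. To our knowledge, it gives the first polylogarithmic makespan approximation for such placements on general 2-connected graphs of bounded degree. Its central step shows that any collection of sidetracks can perform overtakings at a rate nearly proportional to its total size.

Section 2 describes the problem and the Lagrangian bound. Section 3 introduces $\omega$ and states the main theorem. Section 4 develops the reordering procedures, and Section 5 assembles them into a schedule. Section 6 gives examples, Section 7 discusses earlier work, and Section 8 concludes.

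## 2 The scheduling problem and its Lagrangian bound

### 2.1 Problem description

The zones are the vertices of a connected graph $H$, with two zones adjacent when an agent can move between them. For a guidepath network whose edges are the zones, $H$ is its line graph. Let $H$ have $n$ zones and maximum degree at most $\Delta$, and let $B(z,r)$ denote its ball of radius $r$ about $z$.

A *placement* assigns distinct zones to the agents $a\in\mathcal A$. In one *step*, each agent stays or enters an adjacent zone that was vacant before the step, and no two agents enter the same zone. The least number of steps from the initial placement $(s_a)$ to the final placement $(d_a)$ is $w^*$.

These are the traffic rules of [4], with three conventions. We suppress the orientation of agents. Destinations are distinct and have unit capacity. Finally, an agent may leave its destination and return, so Constraint 4 of [4] is not imposed.

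An instance is *$k$-porous* if, in both the initial and the final placement, every zone is within distance $k$ of a vacant zone. Let $\beta$ be the least integer such that, for every zone $z$, the graph $H-z$ has a component with at least $n-\beta$ zones. Thus $\beta=1$ when $H$ is 2-connected, and $\beta$ stays bounded when bounded bays are attached. Implied constants may depend on $\Delta$ and $k$.

### 2.2 The dual bound and the routes that it provides

Fix a horizon $T$, with $T\ge w^*$ if the instance is feasible. Let $x_{a,e,t}$ indicate that agent $a$ is in zone $e$ at time $t$. The coupling constraints of [4] become

$$\sum_a x_{a,e,t}\le 1,\tag{1}$$

$$x_{a,e,t}+x_{a,e',t+1}+\sum_{a'\ne a}x_{a',e',t}\le 2\quad(e,e'\text{ adjacent}),\tag{2}$$

$$\sum_t(1-x_{a,d_a,t})\le w.\tag{3}$$

Let $\theta^*$ be the optimal value of the Lagrangian dual of minimizing $w$, with (1)–(3) relaxed. By [10], $\theta^*$ is the least $w$ for which the agents have probability distributions over their individual routes that satisfy (1)–(3) in expectation. In particular $\theta^*\le w^*$.

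An *$r$-system* consists of one walk per agent, from its present zone to its target, such that each walk has length at most $r$ and each zone lies on at most $r$ walks. The next lemma follows the approach of [17].

**Lemma 2.1.** *The instance has an $O(\theta^*+1)$-system.*

*Proof:* Put $j=\lfloor2\theta^*\rfloor+1$. By (3) and Markov's inequality, each agent first reaches its destination by time $2\theta^*$ with probability at least $1/2$. Condition on this event and truncate the route there. Each walk now visits at most $j$ zones, and by (1) the total weight of walks through any zone is at most $2j$.

We round as in [3]. Suppose that $f>0$ weights are fractional. They belong to at most $f/2$ agents, and fewer than $f/2$ zones lie on more than $2j$ of the corresponding walks. We can therefore vary these weights, preserving the totals of those agents and zones, until another weight becomes integral. The load of a zone changes only after it lies on at most $2j$ fractional walks, so its final load is at most $4j$. □

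## 3 The overtaking bound

### 3.1 Single-lane structure

Call two non-bridge edges of $H$ equivalent if they lie on exactly the same cycles. The class of an edge $f$ consists of $f$ and the bridges of $H-f$ that separate its ends. Deleting a class of $q$ edges therefore leaves $q$ components, which these edges join in a cyclic order.

For $q\ge3$ we call this structure a *ring*, its edges *links*, and the components $S_1,\dots,S_q$ *sections*. A section with one zone is a piece of single lane, and a larger section is a passing place. A *spine* of the ring is a cycle formed by the links and a shortest path across each section.

An *arc* $J$ is a sequence of consecutive sections. Its *excess* is

$$v(J)=\sum_{S\in J}(|S|-1).$$

The whole ring has excess $n-q$. We write $J^w$ for $J$ extended by $w$ sections on each side, and call $J^w$ *proper* if the resulting number of sections is less than $q$.

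**Lemma 3.1.** *(a) Let $F$ be a connected subgraph of $H$, let $p,p'$ be zones that no single edge of $F$ separates, and let $P$ be a shortest $p$–$p'$ path in $F$. Then $|F|-1\le(\Delta+1)|F\setminus P|$.*

*(b) If two different rings each have more than $b$ links, their sections with at most $b$ zones are pairwise disjoint.*

*Proof:* (a) Let $P$ have $j$ edges. By Menger's theorem $F$ has at least $2j$ edges. Every edge not on $P$ has an end off $P$, so $j\le\Delta|F\setminus P|$. Also $|F|-1=j+|F\setminus P|$.

(b) A link $f'$ of the second ring lies inside a section $S$ of the first. If it were a bridge of $H[S]$, it would be a bridge of $H$ or a link of the first ring. So it lies on a cycle within $S$. This cycle contains every link of the second ring, whence $|S|>b$. Similarly, a section $S'$ of the second ring contains every link of the first, and $|S'|>b$. The sections of the first ring other than $S$ contain no link of the second, so they all lie in $S'$. □

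### 3.2 Counting the necessary overtakings

Two agents *meet* when they are in the same section at the same time. At most two agents enter a section $S$ in one step, and each finds at most $|S|-1$ others there. Hence

$$\text{in } w \text{ steps, at most } 2w(|S|-1)\text{ new pairs meet in } S.\tag{4}$$

Agents cannot swap across a link. So two agents that never meet keep their order along any proper arc in which they stay, and three agents no two of which meet keep their cyclic orientation.

Let $w\ge\max_a\operatorname{dist}(s_a,d_a)$. When $J^w$ is proper, let $\operatorname{inv}(J)$ count the pairs of agents that start in $J$ and whose initial and final sections are in strictly opposite orders along $J^w$. For a whole ring, let $\operatorname{tri}$ count the triples that start in three different sections and end in three different sections with the opposite cyclic orientation.

The *overtaking bound* $\omega$ is the least integer $w\ge\max_a\operatorname{dist}(s_a,d_a)$ such that, for every ring,

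$$\operatorname{inv}(J)\le 2w\,v(J^w)\quad\text{whenever } J^w\text{ is proper},\tag{5}$$

$$\operatorname{tri}\le 2w\,(n-q)\,|\mathcal A|.\tag{6}$$

If there is no such integer, then $\omega=\infty$.

**Proposition 3.2.** *The bound $\omega$ is computable in polynomial time, and $\omega\le w^*$.*

*Proof:* In a schedule of length $w$, agents that start in $J$ stay in $J^w$. Each pair counted in (5) must meet there, and each triple counted in (6) contains a pair that meets. Thus (4) gives both inequalities.

For $w\ge n^2$, condition (5) is vacuous and (6) holds, unless $H$ is a cycle and $\operatorname{tri}>0$, in which case $\omega=\infty$. So only polynomially many tests are needed. □

### 3.3 The main result

**Theorem 3.3.** *For all $\Delta$ and $k$ there is a constant $c$ with the following property. Every $k$-porous instance of maximum degree at most $\Delta$ with $n\ge c\beta$ satisfies*

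$$\max(\theta^*,\omega)\le w^*\le c\,\Lambda\log^2\Lambda,\qquad\Lambda=\theta^*+\omega+\beta+1 .$$

*If $\omega<\infty$, a schedule within this bound can be found in randomized polynomial time.*

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.3.*

*(a) If $\beta$ is bounded, the makespan can be approximated within $O(\log^2(w^*+2))$. The same holds in the usual model of multi-agent path finding, where an agent may enter a zone as another leaves it but swaps are forbidden.*

*(b) If every ring has at most $L\le n/2$ links, then $\omega$ can be replaced by $L$ in the definition of $\Lambda$.*

## 4 Reordering agents with the help of sidetracks

### 4.1 Elementary operations

A permutation of agents among their zones is *realized inside $U$* by a schedule that uses only $U$, achieves the permutation, and restores all other agents.

The reverse of a legal step is legal, and legality depends only on which zones are occupied. We may therefore make preparatory moves, permute some agents, and run the preparation backwards. This realizes the conjugate permutation. We may also add dummy agents and erase them afterwards.

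**Lemma 4.1.** *In a connected subgraph with $N$ zones, the agents can be moved onto any prescribed set of the same size in at most $3N$ steps. On a path this preserves their order. On a cycle with $N$ zones and $\Omega(N)$ vacancies, every placement with the same cyclic order can be reached in $O(N)$ steps.*

*Proof:* Every permutation of the vertices of a connected $N$-vertex graph is a product of at most $3N$ rounds of exchanges along matchings [1]. Omit all exchanges between two agents. The occupied sets do not change, and each round becomes a legal step.

On a cycle, use the path case to pack the agents into a train. The same case advances the train by any distance up to the number of vacancies. Repeat this $O(1)$ times and unpack. □

A vacant tree with $b$ zones, whose root is adjacent to an outside zone $x$, can serve as a *stack*. Its *berths* are the zones of even depth, listed by depth. Their number is its *capacity*, which is at least $b/\Delta$.

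Suppose that the first $j$ berths are occupied. To push, advance all agents on the path to berth $j+1$ by two zones, simultaneously, and then move the agent at $x$ onto the root. This takes three steps. A pop is the reverse of a push.

### 4.2 Sorting in a yard

An *$(m,\kappa)$-yard* is a tree consisting of a path $P$ and trees hanging from it. The hanging trees, listed in order along $P$, must form three consecutive groups of total capacities at least $m$, $\kappa$ and $m$.

**Lemma 4.2.** *In an $(m,\kappa)$-yard with $N$ zones and $\kappa\ge1$, any two placements of at most $m$ agents are connected by $O(N(m/\kappa+\log 2m))$ steps.*

*Proof:* Treat each group as one stack by filling its members in a fixed order. By Lemma 4.1, it suffices to permute agents stored in the left group.

In a *sweep*, imaginary carriers two zones apart move along $P$. They advance one zone every $O(1)$ steps, which leaves time for pushes and pops. The left group pops its agents, in order, into prescribed carriers, and the right group pushes them in carrier order. Each member of a group serves its assigned carriers as they pass.

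Divide the sequence of agents into segments and mark at most $\kappa$ agents in each. Behind each segment leave one empty carrier per marked agent. The middle group pushes the marked agents and pops them into these carriers. Thus a sweep moves the marked agents to the rear of their segments, and a plain sweep back returns the new sequence to the left group. This costs $O(N)$ steps.

Now sort by repeated halving. At level $j$ the segments have at most $\lceil m/2^j\rceil$ agents, and $O(1+m/(2^j\kappa))$ sweeps move the later half of each segment to its rear. Summing over $j$ proves the lemma. □

**Lemma 4.3.** *There is a constant $K_0$ with the following property. Let $X\subseteq U$ be connected sets with $|X|\le m$. Suppose that every zone of $U$ is within distance $m$ of $X$ in $H[U]$, and that $U$ has at least $K_0m$ vacancies. Then any permutation of the agents in $X$ can be realized inside $U$ in $O(|U|\log 2m)$ steps.*

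*Proof:* Extend a spanning tree of $X$ to $U$ by shortest paths. In each tree hanging from $X$, use Lemma 4.1 to bring the vacancies to the zones nearest its root. Then $X$ and the vacancies span a tree $R$ of diameter at most $3m$, with at least $K_0m$ zones, that holds only the agents of $X$.

Call an edge of $R$ heavy if both its sides have at least $\Delta m$ zones. For large $K_0$ the heavy edges form a nonempty subtree. If three of them meet at a zone, take that zone as $P$. Otherwise they form a path $P$. Its hanging trees then have fewer than $\Delta m$ zones each and at least $5\Delta m$ in total, so they can be grouped greedily.

In both cases $R$ is an $(m,m)$-yard. Apply Lemma 4.2 and undo the preparation. □

### 4.3 Overtaking at the rate that the sidetracks allow

The next result is the converse of (4). It makes no assumption about the shapes or spacing of the sidetracks.

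**Proposition 4.4.** *There is a constant $C_0$ with the following property. Let a core of at most $m$ zones consist of a path and of hanging trees with $u\ge1$ zones in total. Suppose that the path continues at each end into a vacant tail of $C_0m$ zones, the two tails being disjoint from the core and from each other. Consider a permutation of the agents in the core that reverses $I$ pairs among the agents that begin and end on the path. It can be realized inside the core and the tails in*

$$O\big((m+I/u)\log^2m\big)\ \text{steps.}$$

*Proof:* **Step 1: forming a train.** Move the agents on the path into the left tail, and then line up the other agents next to them. At most $2u$ agents begin or end off the path, so the conjugate permutation of this train reverses at most $I'=I+2um$ pairs.

Let $M$ be a power of two with $2m\le M<4m$. Pad the train at its rear to $M$ agents, using dummies that are already in their correct places. Number the places from the front, and let an agent's *key* be its target place.

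Let $\chi(i)$ count the keys greater than $i$ in the first $i$ places. An agent that must fall back $j$ places precedes at least $j$ smaller keys, so initially

$$\sum_i\chi(i)\le I'.\tag{7}$$

Moreover $|\chi(i+1)-\chi(i)|\le1$, and sorting consecutive places never increases any $\chi(i)$. We must make $\chi$ vanish.

**Step 2: the effect of a double pass.** Divide the places into blocks of size $\ell$. A forward pass sorts blocks $p$ and $p+1$ together, for increasing $p$. A backward pass does so for decreasing $p$. We imagine correctly placed blocks beyond both ends of the train. A *double pass* consists of $\sigma$ forward passes followed by $\sigma$ backward passes. We claim that it gives

$$\chi_{\rm new}(i)\le(\chi(i)-\sigma\ell)^+\quad\text{for every } i.\tag{8}$$

Fix $i$. Call keys above $i$ large and the others small. Let $o(p)$ count the large keys up to block $p$, and let $z(p)=o(p)+i-p\ell$ count the small keys after it.

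A forward pass carries along the $\ell$ largest keys seen so far, so it replaces $o(p)$ by $(o(p+1)-\ell)^+$. Symmetrically, a backward pass replaces $z(p)$ by $(z(p-1)-\ell)^+$. Composing these rules gives

$$z_{\rm new}(p)=\big((o(p)-\sigma\ell)^++i-p\ell\big)^+ .$$

For $p\ell\le i<(p+1)\ell$, it follows that

$$o_{\rm new}(p)=(o(p)-\sigma\ell)^+,\qquad z_{\rm new}(p+1)=(z(p+1)-\sigma\ell)^+.$$

Block $p+1$ ends up sorted, so $\chi_{\rm new}(i)$ equals one of these two numbers. Since $o(p)\le\chi(i)$ and $z(p+1)\le\chi(i)$, this proves (8).

**Step 3: choosing stations.** Let $\kappa\in[u/\Delta,u]$ be the total capacity of the hanging trees. We use one stage for each $g=1,2,4,\dots$ with $b=g\kappa\le M$.

Enclose the core's path in an interval of $M$ zones. For each zone that carries a hanging tree, take the smallest dyadic subinterval $W$ containing it whose attached capacity is at most $|W|/g$. The whole interval qualifies, so $W$ exists. Its capacity is at least $|W|/(2g)$, by minimality if $|W|>1$ and trivially otherwise.

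Intervals of some one length $\ell$ account for capacity at least $\kappa/(1+\log_2M)$. Extend each of them by $8\ell$ zones on both sides, and keep a constant fraction whose extensions are disjoint. These are the *stations*. Their number $\sigma\ge1$ satisfies

$$\Omega(b/\log M)\le\sigma\ell\le2b.\tag{9}$$

Each station is a $(2\ell,\lceil\ell/(2g)\rceil)$-yard with $O(\ell)$ zones, its two extensions serving as the outer groups. By Lemma 4.2 it sorts two blocks in $O(\ell(g+\log M))$ steps.

The stage performs $O(\log M)$ double passes with these values of $\sigma$ and $\ell$. By (8) and (9), this reduces each $\chi(i)$ to at most $(\chi(i)-b)^+$. In the last stage $b>M/2$, so the train ends up sorted.

**Step 4: pipelining.** Suppose first that consecutive stations are adjacent. Feed the train through them in phases, one block per phase. In a phase, a station receives a block, sorts it together with the block it holds, keeps the rear block, and prepares the front block for the next station. It sorts its first block alone and finally releases its last block.

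Blocks travel on alternate zones, so all transfers of a phase take $O(\ell)$ steps together. Station $j$ performs the $j$th forward pass, and it receives block $p$ in phase $p+2(j-1)$. Thus there are $O(M/\ell+\sigma)$ phases. In each phase the stations hold a window of at most $2\sigma\ell\le4b$ consecutive places, which advances by $\ell$ per phase.

The boundaries between stations are crossed in one direction only, and successive crossings of a boundary are at least two steps apart. If two stations are actually $j$ zones apart, delay everything downstream by $j$ steps and let agents cross the gap at unit speed. This is legal and adds only $O(M)$ steps in total. The backward passes are symmetric.

**Step 5: the cost.** Call a phase *slow* if some station holds agents that are not already sorted. Apart from the sorting in slow phases, a double pass takes $O(M)$ steps. For $g=1$ we allow every phase to be slow, and the stage costs $O(M\log^2M)$.

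Let $g\ge2$. The window of a slow phase contains, or borders on, a place $i$ with $\chi(i)>0$. Because of the previous stage, the initial value of $\chi(i)$ exceeded $b/2$.

Choose a maximal set of places with initial value above $b/2$ and mutual distances at least $b$. Since $\chi$ changes by at most one per place, each chosen place accounts for a separate contribution of $\Omega(b^2)$ to (7). So there are $O(I'/b^2)$ of them. Every slow window is within $O(b)$ of one of them, which leaves $O(I'/(b\ell))$ slow phases.

A double pass therefore costs

$$O\Big(M+\frac{I'}{b}(g+\log M)\Big)=O\Big(M+\frac{I'}{\kappa}\Big(1+\frac{\log M}{g}\Big)\Big).$$

Multiply by $O(\log M)$ and sum over $g$. The total is $O((M+I'/\kappa)\log^2M)$, and $I'/\kappa=O(m+I/u)$. Finally, undo Step 1. □

## 5 Constructing the schedule

### 5.1 A provisional schedule that uses swaps

We use the packet-routing theorem of Leighton, Maggs and Rao [12], in the form proved in [16, Section 4]:

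> There is an absolute constant $\gamma$ such that packets with prescribed edge-simple paths of length at most $r$, at most $r$ of which use any edge, can be delivered in $O(r)$ steps. At most $\gamma$ packets cross any edge in one step, and a packet waits at most one step at each intermediate node.

Put $h=8\gamma+2$ and $r_0=h(2k+1)+k$. Choose a maximal set of *centers* with mutual distances greater than $2r_0$, and partition $H$ into *clusters* by a shortest-path forest from them. Clusters are connected and of bounded size, and each contains the ball of radius $r_0$ about its center. Since $n\ge c$ is large, that ball contains $h+1$ disjoint balls of radius $k$.

Call a placement *roomy* if every cluster has at least $h$ vacancies. The initial and final placements are roomy. In a roomy placement every zone is within bounded distance of a vacancy, so

$$\text{an arc with } j \text{ sections has at least } \lfloor\varepsilon j\rfloor \text{ vacancies,}\tag{10}$$

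for a constant $\varepsilon>0$.

Zones other than centers are *slots*. A *gate* exchanges the contents of two slots in equal or adjacent clusters. A *circuit* is a sequence of layers of disjoint gates, and its *depth* is the number of layers. A circuit need not obey the traffic rules.

**Lemma 5.1.** *Let two roomy placements with vacant centers be joined by an $r$-system, $r\ge1$. Then a circuit of depth $O(r)$ transforms the first into the second. Its gates lie in clusters met by the walks of agents that change position.*

*Proof:* Form a bipartite multigraph on two copies of the clusters, with an edge from each agent's initial cluster to its target cluster. Add fictitious agents until both copies of every cluster $Q$ have degree $|Q|-h$. Then add edges between the two copies of each cluster until the multigraph is regular.

By König's theorem it splits into $O(1)$ perfect matchings, which we treat as successive batches. In a batch, each cluster gains as many real or fictitious agents as it loses. So $Q$ holds at most $|Q|-h$ real agents between batches.

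For the real agents of one batch that change cluster, project their walks to the cluster graph and remove cycles. Replace each cluster by an edge from an entry node to an exit node. Start each packet at an entry node, end it at an exit node, and apply the packet-routing theorem.

A packet at an intermediate node of $Q$ crosses the edge of $Q$ in one of the two preceding or two following steps. Hence $Q$ holds at most $|Q|-h+1+4\gamma$ agents at any time, and it receives at most $4\gamma$ in a step. It therefore has a vacant slot for each arrival, and every packet step is one layer of gates. After the last batch, $O(1)$ layers adjust the positions within clusters. □

We shall use the standard fact that a bounded-degree tree with at least $j$ vertices can be cut into subtrees with between $j$ and $O(j)$ vertices.

**Lemma 5.2.** *Let $U$ be a connected union of at most $Cj$ clusters, each holding an agent. Every permutation of the agents in $U$ is a product of $O_C(1)$ permutations, each confined to a connected subset of $U$ with $O(j)$ zones. The last constant does not depend on $C$.*

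*Proof:* We may assume that $U$ has at least $j$ clusters. Cut it into at most $C$ connected parts with between $j$ and $O(j)$ clusters.

A permutation is a product of two involutions. Each involution splits into $O_C(1)$ pieces that either act within one part or exchange at most $j$ agents of one part with as many of another. An exchange of the second kind is obtained by conjugation from $O_C(1)$ exchanges between adjacent parts. □

### 5.2 Realizing circuits where the network is wide

To realize a circuit, we keep the centers vacant and fill all vacant slots with dummies. Let $\hat B$ denote balls in the cluster graph. Assign to each gate one of its clusters as its *location*. A gate *precedes* another if they are joined by a chain of gates, in increasing layers, in which consecutive gates share a slot.

Suppose that some gates of a circuit of depth at most $D$ are marked. We *peel* them as follows. Choose a maximal set of marked locations with mutual distances greater than $D$. For each chosen $y$, in any order, execute the remaining marked gates located in $\hat B(y,D)$, together with their remaining predecessors. Their product, the *cell* of $y$, is a permutation confined to $\hat B(y,2D)$. Executing all cells and then the remaining gates has the same effect as the circuit.

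Call a cluster $y$ *$r$-wide* if $|\hat B(y,r)|\ge Kr$, where the integer $K$ is fixed in the next proof.

**Lemma 5.3.** *Let $D$ be a power of two. A circuit of depth at most $D$ whose gates are located at $100D$-wide clusters can be realized in $O(D\log^2 2D)$ steps.*

*Proof:* Put $r=100D$. If $D>1$, treat the two halves of the circuit in turn. In each half, mark the gates at clusters that are not $r/2$-wide, peel them with parameter $D$, and treat the rest recursively. If $D=1$, mark all gates. In either case every chosen $y$ satisfies

$$|\hat B(y,r/2)|=O(r).\tag{11}$$

It suffices to realize all cells in $O(r\log r)$ steps, since the total time then obeys $t(D)\le2t(D/2)+O(D\log2D)$.

Every $r$-wide cluster is the root of a tree with $Kr$ clusters and depth at most $r$. Fix one such tree for each, and choose a maximal disjoint subfamily. Extend its members by shortest paths to cover all clusters within distance $2r$ of them. The extended trees are disjoint, have diameter at most $6r$, and cover every cell. Cut them into *plots* with between $Kr$ and $O(Kr)$ clusters.

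Let $U_y$ be the union of the plots that meet $\hat B(y,2D)$. Each of these has at least $r/4$ clusters in $\hat B(y,r/2)$, so by (11) there are $O(1)$ of them. The set $U_y$ is connected, has internal diameter at most $13r$ in the cluster graph, and contains at least $Kr$ vacancies.

Split the cell by Lemma 5.2 with $j=r$. Lemma 4.3 then applies to each piece with $m=O(r)$, where this constant does not depend on $K$. Fix $K$ so large that $Kr\ge K_0m$. The cell is realized inside $U_y$ in $O(r\log r)$ steps.

Finally, each plot is used by $O(1)$ cells. Indeed, it is covered by $O(1)$ sets of diameter at most $D$. The chosen clusters $y$ for which $\hat B(y,2D)$ meets one such set are within $5D$ of each other. Their balls of radius $\lfloor D/2\rfloor$ are disjoint and have at least $D/2$ clusters each, so (11) bounds their number. The cells can therefore be executed in $O(1)$ parallel rounds. □

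### 5.3 Thin and thick zones

Fix an integer $A$ that is sufficiently large in terms of $C_0$ and $\varepsilon$, and let $\rho\ge2$ be an integer. In a ring with $q\ge3A\rho$ links, the *stretch* of a section is the arc of all sections at most $A\rho$ places from it. The section and its zones are *$\rho$-thin* if the stretch has excess at most $\rho$. A zone that is not $\rho$-thin in any ring is *$\rho$-thick*.

**Lemma 5.4.** *For every integer constant $\alpha\ge3A$ there is a constant $\alpha'$ with the following property. Let $\rho\ge\beta$, let $z$ be $\rho$-thick, and let the centers be vacant. Suppose that $B(z,\alpha'\rho)$ has $O(\rho)$ zones and that more than $\beta$ zones lie outside it. Then any permutation of the agents in a connected set $X\subseteq B(z,\alpha\rho)$ with $|X|\le\alpha\rho$ can be realized inside $B(z,\alpha'\rho)$ in $O(\rho\log^2\rho)$ steps.*

*Proof:* Put $B=B(z,\alpha\rho)$. Both $B$ and the complement of $B(z,\alpha'\rho)$ have more than $\beta$ zones, so no single zone separates them. By Menger's theorem they are joined by two disjoint paths that meet these two sets only at their ends. Let $p,p'\in B$ be the first zones of these paths. Both are at distance $\alpha\rho$ from $z$. Let $P$ be a shortest $p$–$p'$ path in $H[B]$. We claim that

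$$|B\setminus P|>\rho/(\Delta+1).\tag{12}$$

Suppose not. Cut $H[B]$ at all edges that separate $p$ from $p'$, obtaining pieces $S_1,\dots,S_t$ in order. By Lemma 3.1(a), $\sum_j(|S_j|-1)\le\rho$.

Let $z\in S_i$. Every zone of $S_j$ is within distance $|i-j|+\rho$ of $z$. Hence $i-1$ and $t-i$ are at least $(\alpha-1)\rho$, and the pieces with $|i-j|<(\alpha-1)\rho$ have no neighbors outside $B$. Each of these pieces has exactly two boundary edges in $H$, so all these edges lie on the same cycles.

They are not bridges, since otherwise an end of the edge between $S_i$ and $S_{i+1}$ would separate two sets of more than $\beta$ zones. So they are links of a ring with at least $2(\alpha-1)\rho\ge3A\rho$ links. No edge inside one of these pieces is a link of that ring, because a cycle through the piece can be rerouted around it. Thus the pieces are sections and $z$ is thin. This contradiction proves (12).

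Form a core from $P$, $X$, a shortest path between them in $B$, and enough further zones of $B$ to obtain $u\ge\rho/(\Delta+1)$ hanging zones. It has at most $m=6\alpha\rho$ zones. The two outgoing paths supply its tails.

A component of $B(z,\alpha'\rho)\setminus B$ that contains a tail also contains $\Omega((\alpha'-\alpha)\rho)-O(1)$ centers. For large $\alpha'$, Lemma 4.1 therefore vacates the first $C_0m$ zones of both tails in $O(\rho)$ steps without using $B$. Apply Proposition 4.4 with $I\le m^2$, and undo the preparation. □

**Proposition 5.5.** *For every constant $\alpha$ there is a constant $C(\alpha)$ with the following property. Let $\rho\ge\beta$ and $n\ge C(\alpha)\rho$. Suppose that a permutation of a roomy placement has an $\alpha\rho$-system, and that every agent that it moves ends within distance $\alpha\rho$ of a $\rho$-thick zone. Then it can be realized in $O(\rho\log^2\rho)$ steps.*

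*Proof:* Vacate the centers by $O(1)$ preparatory steps inside the clusters. Lemma 5.1 gives a circuit of depth at most $D=\Theta(\rho)$, all of whose gates are within $O(\rho)$ of thick zones.

Let $D'\ge D$ be a power of two with $D'=\Theta(\rho)$, to be chosen below. Mark the gates at clusters that are not $100D'$-wide, and peel them with parameter $D$.

For each chosen $y$, the ball $\hat B(y,100D')$ has $O(\rho)$ clusters. By Lemma 5.2 with $j=\rho$, the cell of $y$ splits into $O(1)$ pieces with at most $\alpha_1\rho$ zones each, all within $B(z,\alpha_1\rho)$ for a thick zone $z$. The constant $\alpha_1\ge3A$ does not depend on $D'$.

Choose $D'$ so that $B(z,\alpha_1'\rho)$ lies in the clusters of $\hat B(y,10D')$. Then choose $C(\alpha)$ so that more than $\beta$ zones lie outside these clusters. Lemma 5.4 now realizes the cell. By the packing argument of Lemma 5.3, each ball $\hat B(y,10D')$ meets $O(1)$ of the others, so $O(1)$ parallel rounds suffice.

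Lemma 5.3, with $D'$ in place of $D$, realizes the remaining gates. □

### 5.4 Networks that are large compared with the bounds

We now prove the upper bound of Theorem 3.3, assuming that $\theta^*$ and $\omega$ are finite.

**Reaching the destination zones.** Lemmas 2.1 and 5.1 give a circuit that solves the instance, up to $O(1)$ steps at each end that vacate the centers. Expand its gates into exchanges along edges of $H$. We obtain a sequence $\Sigma$ of $r=O(\theta^*+1)$ rounds of exchanges along matchings.

Omitting the exchanges between two agents gives a legal schedule $\Sigma'$, which we execute. The agents now occupy the destination zones, possibly in the wrong order.

For each agent, follow its trajectory in $\Sigma'$ backwards and then its trajectory in $\Sigma$. These walks have length at most $2r$ and form a $(2r+2)$-system for the remaining permutation. Their total net flow through every edge is zero, because $\Sigma$ and $\Sigma'$ have the same net flows. Put $\rho=4r+\omega+\beta+1=O(\Lambda)$.

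**Sorting the thin parts.** In each ring, choose a maximal set of $\rho$-thin sections that are pairwise more than $\rho$ places apart. The *window* of a chosen section $S$ is the arc $J$ of sections at most $2\rho$ places from $S$. By Lemma 3.1(b), the chosen stretches of different rings are disjoint, so the rings can be treated separately. Within a ring, each chosen stretch meets $O(1)$ others.

Order the zones cyclically, section by section and in agreement with the spine. Unroll the ring into an infinite periodic sequence and number its occupied zones by the integers. The lifted walks define a permutation $\pi$ of the integers with bounded displacement.

The net number of indices that $\pi$ carries across a cut is the same for all cuts. It is zero, since it is zero at the links. Consequently an index that belongs to no inversion of $\pi$ is a fixed point.

Sort the agents in every window by their lifted targets, in $O(1)$ rounds with disjoint stretches. Sorting creates no inverted pair and preserves the zero net flow. It also keeps every agent within $2r$ sections of its target, since exchanging an inverted pair does so.

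Consider an agent whose target is at most $\rho$ sections from $S$. When $J$ is sorted, this agent is in $J$. All agents before $J$ have earlier targets, and all agents after $J$ have later ones. After the sort it belongs to no inversion, so it is at its destination and remains there. Thus the sorts deliver every agent whose destination is thin.

**The cost of a sort.** Let $v=v(J^{2\rho})\le\rho$. A pair reversed by the sort of $J$ was already inverted at the end of $\Sigma'$. Its targets are within $2r$ sections of $J$, so both agents stayed in $J^{\rho}$ throughout $\Sigma'$. At least one of the following holds:

- The two agents share an initial or a final section. There are $O(\rho v)$ such pairs.
- They met during $\Sigma'$. By (4), this adds at most $2rv$ pairs.
- They are counted by $\operatorname{inv}(J^\rho)$, which is at most $2\omega v$ by (5).

So the sort reverses $O(\rho v)$ pairs. If $v=0$ there is nothing to do.

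Otherwise use $J^{2\rho}$ as a core, with the spine as its path. It has at most $9\rho+1$ zones, of which at least $v/(\Delta+1)$ are off the spine, by Lemma 3.1(a). By (10) and the choice of $A$, the two remaining parts of the stretch have enough vacancies to clear the tails in $O(\rho)$ steps. Proposition 4.4 realizes the sort inside the stretch in $O(\rho\log^2\rho)$ steps.

**The remaining agents.** Each round of sorts permutes agents within disjoint connected sets of $O(\rho)$ zones. Hence the remaining permutation has an $\alpha\rho$-system for a constant $\alpha$, and it moves only agents with thick destinations. If $n\ge C(\alpha)\rho$, Proposition 5.5 completes a schedule of length $O(\Lambda\log^2\Lambda)$.

### 5.5 The remaining case and the end of the proof

If $n<C(\alpha)\rho$, then $n=O(\Lambda)$. It therefore suffices to prove, under the hypotheses of the theorem, that

$$w^*=O((n+\omega)\log^2n).\tag{13}$$

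We start again from the initial placement, with the new scale $\rho=\lfloor n/\max(C(1),4A)\rfloor$. For large $c$, this is at least $\beta$ and at least any required constant. Put $A_0=10C_0+4$.

*Claim.* Suppose that a ring has excess $v\ge1$ and that its spine has at least $A_0\rho$ vacancies. Then a permutation of at most $4\rho$ consecutive agents on the spine that reverses $I$ pairs can be realized in $O((n+I/v)\log^2n)$ steps.

To see this, hang all other zones from the spine by a spanning forest. There are at least $v/(\Delta+1)$ of them. The spine is covered by $O(1)$ paths of $4\rho$ zones, so one such path carries $\Omega(v)$ hanging zones. Prune these to at most $\rho$, which is still $\Omega(v)$. This is a core with at most $5\rho$ zones. By the cycle case of Lemma 4.1, bring the given agents onto its path and vacate both tails. Apply Proposition 4.4 and undo the preparation. This proves the claim.

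**Case 1: some ring has excess $v\le\rho$.** It has at least $3A\rho$ links. By (10), all agents fit on its spine with $A_0\rho$ vacancies to spare. Use Lemma 4.1 to move both the initial and the final placement onto the spine. It suffices to connect the two resulting placements.

By (4), only $O(nv)$ pairs meet during these two moves, including those that are together at the outset. By (6), the two new cyclic orders therefore disagree on $O((n+\omega)v|\mathcal A|)$ triples. Some agent lies in only $I=O((n+\omega)v)$ of these triples. Read from that agent, the two orders differ by $I$ inversions.

Divide the agents into $O(1)$ blocks of $2\rho$, the last possibly shorter. A bounded number of sorts of two adjacent blocks produces the correct order, and each sort reverses at most $I$ pairs. Apply the claim to each sort, and finish by Lemma 4.1. If $v=0$, then $I=0$ and only this last step is needed. This gives (13).

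**Case 2: every ring has excess greater than $\rho$.** Move the agents onto the destination zones by Lemma 4.1, and add dummies until each cluster has exactly $h$ vacancies. By Lemma 5.2, the remaining permutation is a product of $O(1)$ permutations on connected sets $X$ with at most $\rho$ zones.

If $X$ contains a thick zone, apply Proposition 5.5 with $\alpha=1$.

Otherwise $X$ lies in the arc $J$ of sections at most $\rho$ places from a thin section. This arc has at most $3\rho+1$ zones, of which at most $\rho$ are off the spine. Use the rest of the stretch to vacate $\rho$ spine zones next to $J$, and then move all agents of $J$ onto the spine, where they are consecutive. By (10), the spine still has $A_0\rho$ vacancies. Apply the claim with $I\le n^2$ and $v>\rho$, and undo the preparation.

This case costs $O(n\log^2n)$ in total, and (13) is proved.

**Running time.** By (13) and the proof of Proposition 3.2, a polynomial horizon $T$ suffices. The distributions in Section 2.2 then come from a linear program on the time-expanded network. The packet schedule is found in randomized polynomial time by the algorithmic local lemma [14, 16]. All other constructions are explicit and polynomial. This completes the proof of Theorem 3.3. □

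*Proof of Corollary 3.4:* (a) The first assertion is immediate. In the usual path-finding model, Proposition 3.2 and constraints (1) and (3) remain valid. Lemma 2.1 uses only these two constraints, and our schedules are legal in that model. The proof therefore applies with (2) omitted from the definition of $\theta^*$.

(b) The bound $\omega$ was used only for thin zones in Section 5.4 and in Case 1. If $\rho>L$ in Section 5.4, there are no thin zones. Case 1 requires a ring with more than $n/2$ links. □

## 6 Examples

We first bound $\theta^*$ for a family of instances. Put $N=\Theta(n)$ agents on every fourth zone of the interior of a corridor, and ask for any permutation of them.

Let each agent choose $\xi\in\{0,1\}$ and $\tau\in\{1,\dots,6N\}$ uniformly and independently. It first moves $\xi$ zones to the right. At time $\tau$ it leaves at unit speed for the zone $\xi$ places to the right of its destination. At a common time $t_1=O(n)$, after all arrivals, it moves $\xi$ zones back.

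For $1\le t\le t_1$, the expected number of parked agents in a zone is at most $\frac12\Pr(\tau\ge t)+\frac12\Pr(\tau<t)=\frac12$. Traveling agents add at most $\frac16$. This gives (1), and it gives (2) for $1\le t<t_1$. At time $t_1$ all loads are at most $\frac12$, so (2) holds again. At the other times, (2) holds because the neighbors of occupied zones are vacant. Hence $\theta^*=O(n)$ whenever $T>t_1$.

All three examples below have bounded degree and $\beta=k=1$.

**The Lagrangian bound alone is not enough.** Take a circular track with one sidetrack of one zone. Its zone graph has a ring of excess 2. Reverse the $N$ agents. Then $\operatorname{tri}=\binom N3$, so $w^*\ge\omega=\Omega(n^2)$, while $\theta^*=O(n)$.

**The overtaking bound alone is not enough.** Join two large $t\times t$ grids by three disjoint edges. Send agents from the black squares of a checkerboard on one grid to the corresponding zones of the other. There are no rings, so $\omega=O(t)$. Lemma 2.1 gives $\theta^*=\Omega(t^2)$.

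**A logarithmic factor is necessary.** Join two junctions by three corridors of $n/3$ zones each, and put the $N$ agents in one corridor. Every ring has excess at least $2n/3$, so $\omega\le n$ for every permutation.

Record the ordered list of agents in each corridor. The change of these lists in one step is determined by the moves among the six end zones, so there are at most $3^6$ possibilities. Some permutation therefore needs $\Omega(\log N!)=\Omega(n\log n)$ steps, although $\Lambda=O(n)$.

## 7 Discussion

The formulation and the bound $\theta^*$ come from [4]. The same authors later expressed the dual as a linear program [5]. Those papers concern the computation of the bound and its performance on examples. Theorem 3.3 gives a guarantee for every instance that satisfies its hypotheses.

For packet routing with buffers, congestion and path length determine the optimum up to a constant [12, 17]. The first example of Section 6 shows that this fails for guidepath traffic. We use packet routing only to obtain the provisional circuit.

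In multi-agent path finding, Demaine et al. [6] obtain a constant-factor approximation on rectangular grids. Fekete et al. [7] give bounds in terms of shape parameters for simple polyominoes. McManamon and Yu [13] bound the worst-case makespan of several graph families, including random cubic graphs, by translating each layer of swaps into legal moves. These works include full occupancy, which we exclude, but they do not approximate individual instances on general networks. In a long corridor a single swap is already expensive, which is why Section 5 realizes many layers together and treats the thin parts separately.

The sequential theory begins with Kornhauser, Miller and Spirakis [11]. Nakamigawa and Sakuma [15] give refined bounds on the number of moves, using a sorting primitive for trees with many vacancies. Lemma 4.3 plays the corresponding role for parallel time.

Several other ideas are borrowed. A quadratic lower bound for a cycle with a short chord is due to Foerster et al. [8]. The count of reversed triples, which we use in (6), is applied to chorded cycles in [13]. Sorting with stacks [18] and sorting by merging adjacent blocks [2] are classical. The recursion in Lemma 5.3 is in the spirit of space-time decompositions for stencil computations [9]. What we add is the sorting rate of Proposition 4.4 for arbitrary sidetracks, and the proof that (5) and (6), together with $\theta^*$, nearly suffice on the whole network.

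The result has limits. The constants are large, and the construction is not proposed as a practical scheduler. It moves agents off their destinations, so it does not cover Constraint 4 of [4]. It also excludes trees. Some hypothesis on dead ends is needed: on a path, two agents cannot exchange places, although both bounds are finite for a long enough horizon.

## 8 Conclusions

For porous instances on bounded-degree networks without large dead ends, the Lagrangian bound and an explicit count of overtakings determine the optimal makespan up to a squared logarithm. Two questions remain open. One is whether a single logarithm suffices. The other is what must be added to $\omega$ for long dead ends, where some sidetracks can be reached only by the first agents of a queue.

## References

[1] N. Alon, F. R. K. Chung, and R. L. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.*, 7:513–530, 1994.

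[2] G. Baudet and D. Stevenson. Optimal sorting algorithms for parallel computers. *IEEE Trans. on Computers*, 27:84–87, 1978.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Math.*, 3:1–8, 1981.

[4] G. Daugherty, S. Reveliotis, and G. Mohler. A customized dual ascent algorithm for a class of traffic coordination problems. Manuscript.

[5] G. Daugherty, S. Reveliotis, and G. Mohler. Efficient generation of performance bounds for a class of traffic scheduling problems. *Discrete Event Dynamic Systems*, 2019.

[6] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. arXiv:1801.01689.

[7] S. P. Fekete, R. Kosfeld, P. Kramer, J. Neutzner, C. Rieck, and C. Scheffer. Coordinated motion planning: Multi-agent path finding in a densely packed, bounded domain. arXiv:2409.06486.

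[8] K.-T. Foerster et al. Multi-agent pathfinding with $n$ agents on graphs with $n$ vertices: Combinatorial classification and tight algorithmic bounds. In *Proc. CIAC*, 2017.

[9] M. Frigo and V. Strumpen. Cache oblivious stencil computations. In *Proc. ICS*, 2005.

[10] A. M. Geoffrion. Lagrangean relaxation for integer programming. *Math. Programming Study*, 2:82–114, 1974.

[11] D. Kornhauser, G. Miller, and P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. In *Proc. FOCS*, 1984.

[12] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14:167–186, 1994.

[13] L. McManamon and J. Yu. Makespan bounds for synchronous pebble motion on graphs. arXiv:2611.05839.

[14] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 57(2), 2010.

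[15] T. Nakamigawa and T. Sakuma. A structural characterization of cubic complexity in pebble motion. arXiv:2503.20550.

[16] T. Rothvoß. A simpler proof for O(congestion + dilation) packet routing. arXiv:1206.3718.

[17] A. Srinivasan and C.-P. Teo. A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria. *SIAM J. Computing*, 30:2051–2068, 2001.

[18] R. E. Tarjan. Sorting using networks of queues and stacks. *J. ACM*, 19:341–346, 1972.
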